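# Preconditioned Newton–CG iterations of optimal complexity for inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonlinear ill-posed equations $F(x)=y$ whose linearization at the solution is at least $a$ times smoothing in the Hilbert scale of an operator $L$. The preconditioner is $L^{-2s}$ with $-a/2\le s\le0$. Under a source condition of order $0<u\le a+2s$, a range invariance condition and smallness assumptions, Egger obtained the error $O(\delta^{u/(a+u)})$ with $O(\delta^{-(a+s)/(a+u)})$ inner iterations, where $\delta$ is the noise level.

Suppose that the eigenvalues of $L$ grow like $j^{1/d}$. We show that a Newton method with inner conjugate gradient iteration then reaches the same accuracy with

$$O\Big(\delta^{-\frac{a+s}{a+u}\cdot\frac{d}{d+a+s}}\Big)$$

operator evaluations. The smallness assumptions are retained, the nonlinearity condition is weakened, and the method uses neither $u$ nor $d$. No deterministic method has a smaller worst-case order on this class of problems, however it makes use of $L$. We also prove Egger's conjecture that his own iterations keep their rates under a relaxed nonlinearity condition, provided the index $b$ in that condition satisfies $b\ge-2s$. For smaller $b$ the iterations can be undefined.

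## 1 Introduction

Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be a differentiable operator between real Hilbert spaces. We wish to approximate a solution $x^\dagger$ of

$$F(x)=y\qquad\text{from data with}\qquad\|y-y^\delta\|\le\delta. \tag{1}$$

In parameter identification, each evaluation of $F(x)$, $F'(x)h$ or $F'(x)^*v$ requires the solution of a differential equation. The number of these evaluations is therefore the relevant measure of work.

Egger [2] studied the preconditioned Newton-type iterations

$$x_{n+1}=x_0+g_{k_n}(L^{-2s}A_n^*A_n)L^{-2s}A_n^*\hat y_n,\qquad \hat y_n:=y^\delta-F(x_n)+A_n(x_n-x_0). \tag{2}$$

Here $A_n=F'(x_n)$, and $g_{k_n}$ represents $k_n$ steps of Landweber iteration or of a $\nu$-method. His main theorem assumes

- the one-sided bound $\|F'(x^\dagger)h\|\le\overline m\|L^{-a}h\|$,
- a factorization $F'(x)=R(x)F'(x^\dagger)$ with $R(x)$ close to the identity,
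- a source condition of order $0<u\le a+2s$ with a small source element.

It gives the rate $O(\delta^{u/(a+u)})$. The fastest of the methods it covers takes $O(\delta^{-(a+s)/(a+u)})$ inner steps.

In applications, $L$ is usually a first order elliptic operator on a bounded $d$-dimensional domain, so that its eigenvalues grow like $j^{1/d}$. We determine the optimal order of work in this situation, and we also relax the nonlinearity condition.

i) Under assumptions that include those of [2], a Newton–CG iteration attains the rate $O(\delta^{u/(a+u)})$, and the exponent in the work bound is reduced by the factor $d/(d+a+s)$ (Theorem 1).

ii) Every deterministic method that guarantees this rate needs the same order of work, already for linear problems and even if all operations with $L$ are free (Theorem 2).

iii) The original iterations (2) keep their rate under the nonlinearity condition proposed in [2, Remark 6], if its index satisfies $b\ge-2s$ (Theorem 3). This restriction cannot be omitted.

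Section 2 contains an estimate for conjugate gradients and a discussion of earlier work. Section 3 collects facts on Hilbert scales. The three theorems are proved in Section 4, and Section 5 treats a coefficient identification problem.

## 2 Iterative regularization

### 2.1 Linear problems

Let $T$ be a bounded, selfadjoint, nonnegative operator on $\mathcal Y$, and let $\hat y\in\mathcal Y$. Let $r_k$ minimize $\|r(T)\hat y\|$ among the polynomials of degree at most $k$ with $r(0)=1$. Write $r_k(\lambda)=1-\lambda g_k(\lambda)$ and $\xi_k=g_k(T)\hat y$. If $T=GG^*$, then $G^*\xi_k$ is the $k$th iterate of the conjugate gradient method for the normal equations (CGNE) applied to $Gz=\hat y$.

We denote by $E_\lambda$ the spectral projection of $T$ for $[0,\lambda]$, and we put

$$\Phi_t:=t^2(t^2+T)^{-1}.$$

The next lemma adapts Nemirovskii's analysis of the discrepancy principle [13] and the usual deflation argument for iteration numbers; see [4, Chapter 7]. We need a version in which a resolvent bound at a single level $t$ replaces the source condition.

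**Lemma 1** *For $m\in\mathbb N$ and $0<\vartheta<1$ there is $\gamma_1=\gamma_1(m,\vartheta)\in(0,1]$ with the following property. If $t,\varepsilon>0$ and $\|\Phi_t^m\hat y\|\le\vartheta\varepsilon$, then there is a first index $k$ with $\|\hat y-T\xi_k\|\le\varepsilon$. It satisfies:*

(a) *$k\le j+\varsigma/(\gamma_1t)$, whenever $\varsigma>0$ and $T$ has at most $j$ spectral points above $\varsigma^2$;*

(b) *$t^2\|E_{\gamma_1t^2}\xi_k\|\le\varepsilon/\gamma_1$.*

*Proof.* Choose $0<\gamma_0\le1/(2m)$ with $\vartheta_0:=(1+\gamma_0)^m\vartheta<1$, and define

$$\frac1{\gamma_1}=2m+\frac1{\gamma_0(1-\vartheta_0^2)}+\frac m{\sqrt{\gamma_0}} .$$

(a) Let $l=\lceil\varsigma/(t\sqrt{\gamma_0})\rceil$. The formula $p(\varsigma^2\sin^2\phi)=\sin^2(l\phi)/(l\sin\phi)^2$ defines a polynomial of degree $l-1$ with $p(0)=1$ and

$$0\le p(\lambda)\le\min\{1,\gamma_0t^2/\lambda\}\le(1+\gamma_0)\frac{t^2}{t^2+\lambda},\qquad0<\lambda\le\varsigma^2.$$

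Multiply $p^m$ by the factors $1-\lambda/\lambda_i$ belonging to the spectral points $\lambda_i>\varsigma^2$. The product $r$ has degree at most $j+m(l-1)$ and satisfies $\|r(T)\hat y\|\le\vartheta_0\varepsilon$. This proves (a). Taking $\varsigma^2>\|T\|$ shows that $k$ exists.

(b) We may assume $k\ge1$. Let $\alpha$ be the spectral measure of $T$ associated with $\hat y$. Then

$$\alpha([0,\gamma_0t^2])\le\vartheta_0^2\varepsilon^2. \tag{3}$$

The measure $\lambda\,d\alpha$ has at least $k$ support points, since otherwise the residual would already be minimal at step $k-1$. Thus $r_0,\dots,r_k$ are its orthogonal polynomials. They have simple positive zeros, and

$$\int r_i\,p\,d\alpha=\int r_i^2\,d\alpha\qquad\text{if }\deg p\le i,\quad p(0)=1. \tag{4}$$

Let $\pi_i=-r_i'(0)$, which is the sum of the reciprocals of the zeros of $r_i$.

For $i\ge1$, let $\lambda_1$ be the smallest zero of $r_i$, and use $p=r_i/(1-\lambda/\lambda_1)$ in (4). The product $r_ip$ is nonpositive beyond $\lambda_1$ and at most $e^{-\pi_i\lambda}$ on $[0,\lambda_1]$. Hence

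$$\int r_i^2\,d\alpha\le\int e^{-\pi_i\lambda}\,d\alpha .$$

If $\pi_i\ge2m/t^2$, the right side is at most $\|\Phi_t^m\hat y\|^2<\varepsilon^2$. Consequently $\pi_{k-1}<2m/t^2$, and all zeros of $r_{k-1}$ exceed $\gamma_0t^2$.

The polynomial $(r_{k-1}-r_k)/\lambda$ is an orthogonal polynomial of degree $k-1$ for $\lambda^2d\alpha$. It can therefore be written as $(\pi_k-\pi_{k-1})\tilde r$ with $\tilde r(0)=1$.

The smallest zero of the $i$th orthogonal polynomial of a measure $\alpha'$ is the minimum of $\int p^2\lambda\,d\alpha'/\int p^2d\alpha'$ over nonzero $p$ of degree less than $i$. By the Cauchy–Schwarz inequality, this quotient does not decrease when $d\alpha'$ is replaced by $\lambda\,d\alpha'$. Thus the zeros of $\tilde r$ also exceed $\gamma_0t^2$, and $|\tilde r|\le1$ on $[0,\gamma_0t^2]$.

By the minimizing property of $r_{k-1}$, we have $I:=\int\tilde r^2d\alpha\ge\int r_{k-1}^2d\alpha>\varepsilon^2$. So (3) gives

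$$\int\tilde r^2\lambda\,d\alpha\ge\gamma_0t^2(1-\vartheta_0^2)I .$$

On the other hand, (4) yields

$$(\pi_k-\pi_{k-1})\int\tilde r^2\lambda\,d\alpha=\int(r_{k-1}-r_k)\tilde r\,d\alpha=\int r_{k-1}^2d\alpha-\int r_k^2d\alpha\le I .$$

It follows that $\pi_k\le1/(\gamma_1t^2)$. On $[0,1/\pi_k]$ we have $1-\pi_k\lambda\le r_k\le1$, that is, $0\le g_k\le\pi_k$. Together with (3) and $\gamma_1\le\gamma_0$, this proves (b). □

### 2.2 Nonlinear problems

Newton methods that regularize around $x_0$ go back to Bakushinskii. Inner iterations and a-posteriori stopping rules for them were analyzed by Kaltenbacher; see [10]. Later results for general filters are due to Jin and Tautenhahn [8] and Jin [7]. For Newton methods that regularize the update instead, order optimality in Hilbert scales is proved in [6, 9] under two-sided bounds on the derivative. These papers use fixed families of spectral filters and do not cover conjugate gradients.

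For the truncated Newton–CG method, Hanke [5] proved convergence, and Rieder [16] proved rates that are not of optimal order. Our inner iteration starts from $x_0$ rather than $x_n$, so our results do not decide the optimality of that method. Langer and Hohage [12] use conjugate gradients to solve Tikhonov-regularized Newton equations, and Langer [11] bounds the resulting number of inner steps. Both papers work without a Hilbert scale.

Preconditioning with $s<0$ under a one-sided bound is due to Egger and Neubauer [3]. For *linear* equations, Egger [1] combined it with CGNE and obtained improved iteration numbers from the decay of the singular values. Theorem 1 achieves such a bound for the total work in the nonlinear case.

The adversary technique in Theorem 2 is that of Nemirovsky [14]. The additional difficulty here is that the method knows $L$, and that for $s<0$ the error is measured in a stronger norm than the one in which the iteration operates. We are not aware of an earlier lower bound for this setting.

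## 3 Hilbert scales

Let $L$ be a densely defined, selfadjoint, positive operator in $\mathcal X$ with bounded inverse. Its Hilbert scale consists of the spaces $\mathcal X_r$ with norms $\|h\|_r=\|L^rh\|$. We say that $L$ has *dimension at most $d$*, where $0<d<\infty$, if it has an orthonormal basis of eigenvectors $\phi_j$ with nondecreasing eigenvalues

$$\ell_j\ge\underline\ell\,j^{1/d},\qquad j\ge1, \tag{5}$$

for some $\underline\ell>0$. If also $\ell_j\le\overline\ell\,j^{1/d}$ for some $\overline\ell$, we say that $L$ has *dimension $d$*.

Fix $a>0$ and $-a/2\le s\le0$. Let $A$ be a linear operator with $\|Ah\|\le\overline m\|h\|_{-a}$ whose extension to $\mathcal X_{-a}$ is injective. Then $B=AL^{-s}$ extends to a bounded injective operator on $\mathcal X$. Put

$$|B|=(B^*B)^{1/2},\qquad\theta=\frac{-s}{a+s}\in[0,1].$$

Following [3], we use the shifted norms

$$|||h|||_r:=\big\||B|^{\frac{s-r}{a+s}}L^sh\big\|,$$

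with the value $\infty$ where the expression is undefined. We have $|||h|||_{-a}=\|Ah\|$, and the spectral theorem gives

$$|||h|||_{-c}\le\|Ah\|^{c/a}\,|||h|||_0^{1-c/a},\qquad0\le c\le a. \tag{6}$$

Let $\sigma_j(B)$ be the infimum of $\|B|_V\|$ over the closed subspaces $V$ of codimension less than $j$. The following facts are standard; cf. [3].

**Proposition 1** *The operator $L^{-s}|B|^\theta$ is defined on all of $\mathcal X$ and has norm at most $\overline m^\theta$. In particular,*

$$\|h\|\le\overline m^\theta|||h|||_0. \tag{7}$$

*If (5) holds, then $\sigma_j(B)\le\overline m\,(\underline\ell\,j^{1/d})^{-(a+s)}$.*

*Proof.* The Heinz inequality [4, Section 8.4] states that, for bounded nonnegative selfadjoint operators, $\|S_1z\|\le\|S_2z\|$ for all $z$ implies $\|S_1^\theta z\|\le\|S_2^\theta z\|$ for $0\le\theta\le1$. Applied to $\|Bz\|\le\overline m\|L^{-(a+s)}z\|$, it gives $\||B|^\theta z\|\le\overline m^\theta\|L^sz\|$. The first claim follows by taking adjoints. For the last claim, restrict $B$ to $\{\phi_1,\dots,\phi_{j-1}\}^\perp$. □

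## 4 Preconditioned Newton–CG iterations

We use (2) with the CGNE polynomials. The tolerances of the inner iterations are prescribed, and their lengths are determined a posteriori.

**Algorithm.** Fix $\tau>1$ and $q>1$, and set $\varepsilon_0=\max\{\tau\delta,\|F(x_0)-y^\delta\|\}$. As long as $\varepsilon_n>\tau\delta$, do the following.

1. Set $\varepsilon_{n+1}=\max\{\tau\delta,\varepsilon_n/q\}$.
2. Apply CGNE with preconditioner $L^{-2s}$ to $A_n(x-x_0)=\hat y_n$, starting from $x=x_0$.
3. Let $x_{n+1}$ be the first inner iterate with $\|\hat y_n-A_n(x_{n+1}-x_0)\|\le\varepsilon_{n+1}$, and let $k_n$ be its index.

The output is $x_N$, where $N=\lceil\log_q(\varepsilon_0/(\tau\delta))\rceil$.

In the notation of Section 2.1, $x_{n+1}=x_0+L^{-2s}A_n^*\xi_{k_n}$ with $T=A_nL^{-2s}A_n^*$ and $\hat y=\hat y_n$. An inner step applies each of $A_n$, $A_n^*$ and $L^{-2s}$ once. The total number of evaluations is thus at most a fixed multiple of

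$$k_*:=1+\sum_{n<N}(k_n+1).$$

Exact arithmetic is assumed throughout.

### 4.1 Basic assumptions

Let $A=F'(x^\dagger)$, and define $B$, $\theta$ and the shifted norms as in Section 3. We write $r_+=\max\{r,0\}$ and use the convention $0^0=1$.

**Assumption 1** *Let $a>0$ and $-a/2\le s\le0$.*

(A1) *$\|Ah\|\le\overline m\|h\|_{-a}$ for all $h\in\mathcal X$, and the extension of $A$ to $\mathcal X_{-a}$ is injective.*

(A2) *$\|B\|\le1$.*

(A3) *$F$ is Fréchet differentiable on a closed ball $\mathcal B_\rho(x^\dagger)\subset\mathcal D(F)$.*

(A4) *For all $x\in U:=\{x\in\mathcal B_\rho(x^\dagger):|||x-x^\dagger|||_0\le\rho\}$ and $h\in\mathcal X$,*

$$\|(F'(x)-A)h\|\le\sum_{i=1}^2K_i\,|||x-x^\dagger|||_{-c_i}^{\beta_i}\,|||h|||_{-b_i},$$

*where $K_i\ge0$, $b_i\in[-2s,a]$, $c_i\in[0,a]$ and $\beta_i\in[0,1]$.*

(A5) *$L^s(x^\dagger-x_0)=|B|^\mu w$ with $\|w\|\le\omega$ and $\mu=\frac{u-s}{a+s}$, where $u>0$ satisfies*

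$$\beta_i(u+c_i)\ge a-b_i+(u-a-2s)_+\qquad\text{whenever }K_i>0. \tag{8}$$

Our smallness conditions refer to the number

$$\eta:=\omega/\rho+K_1\omega^{\beta_1}+K_2\omega^{\beta_2}.$$

**Remark 1** The condition $F'(x)=R(x)A$ with $\|I-R(x)\|\le C_R$ used in [2] implies (A4) with $K_1=C_R$, $(b_1,c_1,\beta_1)=(a,0,0)$ and $K_2=0$. In this case (8) reads $u\le a+2s$, and $\eta$ is small when $C_R$ and $\omega$ are. So Assumption 1 contains the setting of [2, Theorem 2].

The triples $(b,0,\beta)$ give Hölder conditions of the type used in [3, 9, 15]. If $\|I-R(x)\|\le K\|x-x^\dagger\|$, then by (7) we may take the triple $(a,0,1)$. In that case (8) holds for all $u>0$, including at $s=-a/2$, where the interval $0<u\le a+2s$ is empty.

### 4.2 A-priori estimates

Assumption 1 is in force in this subsection. Note that

$$\mu+1=\frac{a+u}{a+s},\qquad1+\theta=\frac a{a+s},\qquad\mu-\theta=\frac u{a+s}>0 .$$

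For $0<t\le1$ and $e=x-x^\dagger$, we measure the error and the nonlinearity at level $t$ by

$$\mathcal E_t(x)=\|Ae\|+t^{1+\theta}|||e|||_0,\qquad\kappa_t(x)=t^{-(\mu-1)_+}\sum_iK_i\,|||e|||_{-c_i}^{\beta_i}\,t^{\frac{b_i-a}{a+s}} .$$

Let $P$ be the spectral projection of $|B|$ for $[0,t]$, and set

$$D_t=t^{1-\theta}|B|^\theta P+|B|(I-P).$$

**Lemma 2** *Let $0<t\le1$.*

(a) *For $x\in U$, the operator $B_x=F'(x)L^{-s}$ has a bounded extension of the form*

$$B_x=B+WD_t,\qquad\|W\|\le\kappa_t(x)\,t^{(\mu-1)_+}. \tag{9}$$

*Moreover, $\|(F'(x)-A)(x'-x^\dagger)\|\le\kappa_t(x)\mathcal E_t(x')$ for $x'\in U$, and*

$$\|F(x)-y-Ae\|\le\kappa_t(x)\mathcal E_t(x),\qquad\|F(x)-y-F'(x)e\|\le2\kappa_t(x)\mathcal E_t(x). \tag{10}$$

(b) *If $x\in\mathcal X$ and $\mathcal E_t(x)\le M\omega t^{\mu+1}$ with $M\ge1$, then $|||e|||_0\le M\omega$ and $\kappa_t(x)\le M\eta$. If in addition $M\eta\max\{1,\overline m^\theta\}\le1$, then $x\in U$.*

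*Proof.* For $p=(b_i+s)/(a+s)\in[\theta,1]$, the spectral theorem gives $\||B|^pz\|\le t^{p-1}\|D_tz\|$. Inserting this into (A4) proves (9). The other claims in (a) follow from $\|D_tL^s(x'-x^\dagger)\|\le\mathcal E_t(x')$ and the mean value inequality, because $\kappa_t(x^\dagger+\lambda e)\le\kappa_t(x)$ for $0\le\lambda\le1$.

In (b), inequality (6) yields $|||e|||_{-c}\le M\omega t^{(u+c)/(a+s)}$ for $0\le c\le a$. By (8), the resulting powers of $t$ in $\kappa_t(x)$ have nonnegative exponents. The last claim follows from (7). □

By (9), the range of $B_x^*$ lies in that of $|B|^\theta$. Proposition 1 then shows that $L^{-2s}F'(x)^*=L^{-s}B_x^*$ maps $\mathcal Y$ into $\mathcal X$. Hence the inner iterates belong to $\mathcal X$ whenever $x_n\in U$.

Fix $m=\lceil(\mu+1)/2\rceil$. The first part of the next proposition supplies the hypothesis of Lemma 1. The second part estimates the error of a Newton step with an arbitrary inner solver.

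**Proposition 2** *Let $x\in U$, $0<t\le1$ and $\kappa_t(x)\le1/2$. Put $T=B_xB_x^*$ and*

$$\hat y=y^\delta-F(x)+F'(x)(x-x_0),\qquad\zeta=y^\delta-F(x)+F'(x)(x-x^\dagger).$$

*There are constants $C_1,C_2$, depending only on $m$, such that*

$$\|\Phi_t^m\hat y\|\le\|\zeta\|+C_1\omega t^{\mu+1}, \tag{11}$$

*and such that, for all $\xi\in\mathcal Y$ and $0<\gamma_1\le1$, the element $x^+=x_0+L^{-s}B_x^*\xi$ satisfies*

$$\mathcal E_t(x^+)\le\frac{C_2}{\gamma_1}\Big(\omega t^{\mu+1}+\|F'(x)(x^+-x^\dagger)\|+t^2\|E_{\gamma_1t^2}\xi\|\Big). \tag{12}$$

*Here $F'(x)(x^+-x^\dagger)=T\xi-\hat y+\zeta$.*

*Proof.* The last identity follows from $\hat y-\zeta=F'(x)(x^\dagger-x_0)$.

*Step 1: comparison of resolvents.* By (9),

$$\|D_tz\|\le(t^2\|z\|^2+\|Bz\|^2)^{1/2}\le(t^2\|z\|^2+\|B_xz\|^2)^{1/2}+\tfrac12\|D_tz\| .$$

Hence $\|D_tz\|\le2\|(t^2+B_x^*B_x)^{1/2}z\|$, and

$$\|(t^2+T)^{-1}B_xD_t\|\le2,\qquad\|D_tB^*(t^2+BB^*)^{-1}\|\le1. \tag{13}$$

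Let $\Psi=t^2(t^2+BB^*)^{-1}$. Since $T-BB^*=WD_tB^*+B_xD_tW^*$, we have

$$\Psi-\Phi_t=\Phi_tWD_tB^*(t^2+BB^*)^{-1}+(t^2+T)^{-1}B_xD_tW^*\Psi .$$

Thus $\|\Psi-\Phi_t\|\le3\|W\|$. Both operators are contractions, so

$$\|\Psi^{m-1}-\Phi_t^{m-1}\|\le3(m-1)\|W\|.$$

*Step 2: transfer of the source condition.* Define

$$v=B|B|^{\mu-2}(I-P)w,\qquad f=t^{\theta-1}|B|^{\mu-\theta}Pw-W^*v .$$

Then $\|v\|\le\omega t^{-(1-\mu)_+}$, so (9) gives $\|W\|\,\|v\|\le\frac12\omega t^{\mu-1}$. Since $2m-2\ge\mu-1$, we also have $\|\Psi^{m-1}v\|\le\omega t^{\mu-1}$. With Step 1 we obtain

$$L^s(x^\dagger-x_0)=B_x^*v+D_tf,\qquad\|f\|\le\tfrac32\omega t^{\mu-1},\qquad\|\Phi_t^{m-1}v\|\le2m\,\omega t^{\mu-1}. \tag{14}$$

In particular $\hat y=\zeta+Tv+B_xD_tf$. Now (13) and (14) give (11) with $C_1=2m+3$.

*Step 3: the new error.* Let $\psi=\xi-v$ and $z=L^s(x^+-x^\dagger)$. Then $z=B_x^*\psi-D_tf$, and therefore $T\psi=B_xz+B_xD_tf$. With $E=E_{\gamma_1t^2}$ and (13),

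$$\|(I-E)\psi\|\le\frac2{\gamma_1}\|(t^2+T)^{-1}T\psi\|\le\frac2{\gamma_1}\big(t^{-2}\|B_xz\|+2\|f\|\big),$$

$$\|E\psi\|\le\|E\xi\|+2^{m-1}\|\Phi_t^{m-1}v\| .$$

By (14) and $B_xz=F'(x)(x^+-x^\dagger)$, the number $H=t^2(\frac32\|\psi\|+\|f\|)$ is bounded by an expression of the form on the right of (12).

The representation $z=B^*\psi+D_t(W^*\psi-f)$ and $\theta\le1$ show that

$$t^{1+\theta}\||B|^{-\theta}Pz\|\le H .$$

It follows that $\|D_tz\|\le\|Bz\|+H$ and $\mathcal E_t(x^+)\le2\|Bz\|+H$. Finally, $\|Bz\|\le\|B_xz\|+\frac12\|D_tz\|$ implies $\|Bz\|\le2\|B_xz\|+H$. This proves (12). □

### 4.3 A-posteriori stopping and total work

**Theorem 1** *Let Assumption 1 hold, and let $\tau,q>1$. There are $\eta_0,C>0$, depending only on $a,s,u,\overline m,\tau,q$, such that for $\eta\le\eta_0$ and $0<\delta\le\omega$ the algorithm is well defined and*

$$\|x_N-x^\dagger\|\le\overline m^\theta|||x_N-x^\dagger|||_0\le C\,\omega^{\frac a{a+u}}\delta^{\frac u{a+u}}. \tag{15}$$

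*The inner iteration numbers satisfy*

$$k_n\le C\min_{j\ge1}\Big\{j+\sigma_j(B)\,(\omega/\varepsilon_{n+1})^{\frac{a+s}{a+u}}\Big\}, \tag{16}$$

*and $k_*\le C(\omega/\delta)^{(a+s)/(a+u)}$. If $L$ has dimension at most $d$, then*

$$k_*\le C'\,(\omega/\delta)^{\frac{a+s}{a+u}\cdot\frac d{d+a+s}}, \tag{17}$$

*where $C'$ depends in addition on $d$ and $\underline\ell$.*

*Proof.* Let $\vartheta=(1+1/\tau)/2$, and take $\gamma_1$ from Lemma 1. Set

$$\gamma=\min\Big\{\frac1{\tau+2},\frac{1-1/\tau}{4C_1}\Big\},\qquad M=\max\Big\{9,\frac{C_2}{\gamma_1}\Big(3+\frac1{\gamma_1}\Big)\Big\}.$$

These numbers do not depend on $\eta$. Define $t_n$ by $\omega t_n^{\mu+1}=\gamma\varepsilon_n$, and write $e_n=x_n-x^\dagger$. We show by induction that, for small $\eta$,

$$t_n\le1,\qquad x_n\in U,\qquad\mathcal E_{t_n}(x_n)\le M\varepsilon_n\qquad(0\le n\le N). \tag{18}$$

*Start of the induction.* By (A2) and (A5), both $\|Ae_0\|$ and $|||e_0|||_0$ are at most $\omega$. So $x_0\in U$ for small $\eta$. Splitting the spectrum of $|B|$ at $t$ gives

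$$\mathcal E_t(x_0)\le2\|Ae_0\|+\omega t^{\mu+1}. \tag{19}$$

If $e_0\ne0$, choose $t$ with $\omega t^{\mu+1}=\|Ae_0\|$. Lemma 2 then yields

$$\|F(x_0)-y-Ae_0\|\le9\eta\|Ae_0\|\le\tfrac12\|Ae_0\|,$$

and this bound is trivial if $e_0=0$. Consequently $\|Ae_0\|\le2(\varepsilon_0+\delta)\le4\varepsilon_0$ and $\varepsilon_0\le(\tau+2)\omega$. Thus $t_0\le1$, and (19) gives $\mathcal E_{t_0}(x_0)\le9\varepsilon_0$.

*Induction step.* Let (18) hold for some $n<N$, and put $t=t_{n+1}\le t_n$ and $\varepsilon=\varepsilon_{n+1}$. Then

$$\mathcal E_t(x_n)\le Mq\varepsilon=(Mq/\gamma)\,\omega t^{\mu+1}.$$

For small $\eta$, Lemma 2 gives $\kappa_t(x_n)\le Mq\eta/\gamma\le1/2$, so Proposition 2 applies at $x=x_n$. By (10) and $\delta\le\varepsilon/\tau$, again for small $\eta$,

$$\|\zeta\|\le\delta+\frac{2M^2q^2\eta}\gamma\,\varepsilon\le\Big(\frac1\tau+\frac{1-1/\tau}4\Big)\varepsilon .$$

Now (11) and the choice of $\gamma$ imply $\|\Phi_t^m\hat y_n\|\le\vartheta\varepsilon$. By Lemma 1 the inner iteration terminates, with

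$$\|A_ne_{n+1}\|\le\varepsilon+\|\zeta\|\le2\varepsilon,\qquad t^2\|E_{\gamma_1t^2}\xi_{k_n}\|\le\varepsilon/\gamma_1 .$$

Estimate (12) gives $\mathcal E_t(x_{n+1})\le M\varepsilon$, and Lemma 2(b) gives $x_{n+1}\in U$. None of the conditions on $\eta$ depends on $n$ or $\delta$, so (18) is proved.

*The error.* Since $\varepsilon_N=\tau\delta$, we have $|||e_N|||_0\le M\tau\delta\,t_N^{-1-\theta}$. This is (15).

*The work.* With $t=t_{n+1}$, formula (9) shows that $\|B_{x_n}z\|\le\frac32\|Bz\|+\frac t2\|z\|$. Put $\varsigma=\frac32\sigma_j(B)+t$. Then $\|B_{x_n}z\|\le\varsigma\|z\|$ on a subspace of codimension less than $j$. By the min-max principle, $B_{x_n}^*B_{x_n}$, and hence $T$, has fewer than $j$ spectral points above $\varsigma^2$. Lemma 1(a) yields

$$k_n+1\le C\big(j+\sigma_j(B)/t_{n+1}\big),$$

which proves (16).

The choice $j=1$ gives $k_n+1\le C/t_{n+1}$. Under (5), the choice $j=\lceil t_{n+1}^{-d/(d+a+s)}\rceil$ and Proposition 1 give

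$$k_n+1\le C'\,t_{n+1}^{-d/(d+a+s)} .$$

Since $\varepsilon_n\ge q^{N-1-n}\tau\delta$ for $n<N$, the sum of either bound over $n$ is at most a constant times its last term. This proves both estimates for $k_*$. □

### 4.4 Optimality of the work bound

We now consider arbitrary deterministic methods for linear problems $F=A$. A method knows $L$, $x_0$, $y^\delta$, $\delta$ and all parameters of Assumption 1. It learns about $A$ only through *queries*: it submits a pair $(h,v)\in\mathcal X\times\mathcal Y$ and receives $(Ah,A^*v)$. Each query, and the final output, may depend in any way on the previous answers. All other operations are free. In particular, the method may use any preconditioners or multilevel decompositions built from $L$.

**Theorem 2** *Let $L$ have dimension $d$, and let $\mathcal Y$ be infinite-dimensional. Fix $a,u,\overline m>0$, $s\in[-a/2,0]$ and $x_0=0$. There is $c>0$ with the following property.*

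*Let $\omega,\delta>0$ and $n\ge1$, and let a deterministic method with at most $n$ queries be given. Then there are a linear problem satisfying Assumption 1, with $K_1=K_2=0$ and arbitrary $\rho$, and data satisfying (1), for which the output $\hat x$ obeys*

$$\|\hat x-x^\dagger\|\ge c\,\omega\,n^{-u\left(\frac1d+\frac1{a+s}\right)}. \tag{20}$$

*Consequently, a method that guarantees the error $C\omega^{a/(a+u)}\delta^{u/(a+u)}$ on this class with at most $n$ queries has*

$$n\ge c'\,(\omega/\delta)^{\frac{a+s}{a+u}\cdot\frac d{d+a+s}},$$

*where $c'>0$ is independent of $\omega$ and $\delta$.*

*Proof.* We hide a long chain in the low frequencies of $L$. The data are placed at one end, and a single high frequency is attached to the other. The sign of its coefficient in the solution will depend on a link in the middle of the chain. It suffices to treat large $n$.

*Step 1: two operators.* Let $S=m_0L^{-(a+s)}$ with $m_0=\min\{\overline m,\ell_1^{a+s}\}$. Its eigenvalues $\varsigma_j\le1$ are comparable to $j^{-(a+s)/d}$. Put

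$$V=\operatorname{span}\{\phi_1,\dots,\phi_{5n}\},\qquad t=\frac{\varsigma_{5n}}{4n}.$$

Let $J$ be the largest index with $\varsigma_J\ge2t$. The ratios $\varsigma_j/\varsigma_{j+1}$ are bounded, so $\varsigma_J\le Ct$, and $J>5n$ for large $n$.

Identify $\mathcal Y$ with $\mathcal Y_0\oplus\mathcal X$, where $\mathcal Y_0$ is infinite-dimensional. Orthonormal systems $v_1,\dots,v_{4n-1}$ in $V$ and $p_1,\dots,p_{4n}$ in $\mathcal Y_0$ will be chosen in Step 3. Define $G_\pm:\mathcal X\to\mathcal Y_0$ by

$$G_\pm v_i=nt\,(p_{i+1}-p_i)\quad(i\ne2n),\qquad G_\pm v_{2n}=nt\,(p_{2n+1}\mp p_{2n}),\qquad G_\pm\phi_J=\frac t{\sqrt n}\sum_{i>3n}p_i,$$

and by $G_\pm=0$ on the orthogonal complement of $Z=\operatorname{span}\{v_1,\dots,v_{4n-1},\phi_J\}$. With $P_V$ the projection onto $V$,

$$\|G_\pm z\|\le2nt\|P_Vz\|+t|\langle z,\phi_J\rangle|\le2^{-1/2}\|Sz\|. \tag{21}$$

We solve $G_+z=g$ in $Z$ for $g=\sum_ig_ip_i$. Summing all coordinates gives $t\sqrt n\,\langle z,\phi_J\rangle=\sum_ig_i$, so $|\langle z,\phi_J\rangle|\le2\|g\|/t$. The remainder $g'=g-\langle z,\phi_J\rangle G_+\phi_J$ has norm at most $3\|g\|$, and

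$$nt\,\langle z,v_i\rangle=-\sum_{l\le i}g'_l .$$

Hence $\|z\|\le14\|g\|/t$. Reversing the signs of $p_i$ for $i\le2n$ and of $v_i$ for $i<2n$ brings $G_-$ into the form of $G_+$. Thus $|G_\pm|\ge t/14$ on the invariant subspace $Z$.

Take the data

$$y^\delta=(g,0),\qquad g=\frac\lambda{\sqrt n}\sum_{i\le n}p_i,\qquad\lambda=\omega\,(t/14)^{\mu+1}.$$

The solutions $z_\pm\in Z$ of $G_\pm z_\pm=g$ satisfy

$$\langle z_\pm,\phi_J\rangle=\pm\lambda/t,\qquad z_\pm=|G_\pm|^\mu w_\pm\quad\text{with}\quad\|w_\pm\|\le\omega .$$

*Step 2: two admissible problems.* To obtain injectivity, let $0<\iota\le1/2$ and put

$$B_\pm z=(G_\pm z,\iota Sz),\qquad A_\pm=B_\pm L^s,\qquad x_\pm=L^{-s}|B_\pm|^\mu w_\pm .$$

By (21), $\|B_\pm z\|\le\|Sz\|$. The second component makes $A_\pm$ injective on $\mathcal X_{-a}$. So (A1) and (A2) hold. By Proposition 1 we have $x_\pm\in\mathcal X$, and (A5) holds by construction.

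We have $\||B_\pm|^2-|G_\pm|^2\|\le\iota^2$. By polynomial approximation, the map $Q\mapsto Q^{\mu/2}$ is uniformly continuous on the nonnegative selfadjoint contractions. We can therefore fix $\iota$, *independently of the two orthonormal systems*, so small that

$$\|L^sx_\pm-z_\pm\|\le\frac\lambda{2t},\qquad\|A_\pm x_\pm-y^\delta\|\le\delta .$$

Since $\ell_J^{-s}=(m_0/\varsigma_J)^\theta\ge ct^{-\theta}$, it follows that

$$\|x_+-x_-\|\ge\ell_J^{-s}\,\lambda/t\ge c\,\omega\,t^{\mu-\theta}. \tag{22}$$

*Step 3: choice of the systems.* First choose $p_i$ for $i\le n$ and $i>3n$, and $v_i$ for $i<n$ and $i>3n$. This fixes $y^\delta$ and $G_\pm\phi_J$. By adding zero queries, we may assume that the method makes exactly $n$ queries.

Answering the $k$th query amounts to computing $G_\pm z_k$ and $G_\pm^*y_k$ for vectors $z_k\in\mathcal X$ and $y_k\in\mathcal Y_0$ determined by the query. When it is submitted, we extend the orthonormal systems by

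- vectors $p_{n+k}$ and $p_{3n+1-k}$ orthogonal to $y_1,\dots,y_k$,
- vectors $v_{n+k-1}$ and $v_{3n+1-k}$ in $V$ orthogonal to $z_1,\dots,z_k$.

After the last query, we add $v_{2n}\in V$ orthogonal to all $z_k$. These choices are possible because each vector in $V$ is subject to at most $5n-2$ linear constraints.

All vectors chosen at or after the $k$th query are orthogonal to that query. Hence $G_\pm z_k$ and $G_\pm^*y_k$ are determined by the vectors available at the end of step $k$. They do not depend on the sign, since $z_k\perp v_{2n}$ and $y_k\perp p_{2n},p_{2n+1}$.

The method thus returns the same output for both problems. For one of them, its error is at least half the distance (22). Finally, $t$ is comparable to $n^{-1-(a+s)/d}$ and $\mu-\theta=u/(a+s)$. This proves (20), and the last assertion follows by solving for $n$. □

**Remark 2** Theorem 2 is a worst-case statement for the class defined by the one-sided bound (A1). It does not exclude faster methods under further information, such as a matching lower bound for $\|Ah\|$. We make no claim about randomized methods.

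### 4.5 Inner iterations of prescribed length

We return to (2) with the filters of [2]. Let $1\ge t_0\ge t_1\ge\dots$ be positive numbers tending to zero with $t_n\le qt_{n+1}$, and suppose that

$$|g_{k_n}(\lambda)|\le\frac{c_g}{t_n^2},\qquad|1-\lambda g_{k_n}(\lambda)|\le\frac{c_g\,t_n^2}{t_n^2+\lambda},\qquad0\le\lambda\le1. \tag{23}$$

This covers Landweber iteration ($t_n=k_n^{-1/2}$), the $\nu$-methods with $\nu\ge1$ ($t_n=1/k_n$), and Tikhonov regularization with parameter $t_n^2$. As in [2], which adapts a rule of [10], let $n_*\ge1$ be the first index with

$$\max\{\|F(x_{n_*-1})-y^\delta\|,\|F(x_{n_*})-y^\delta\|\}\le\tau\delta. \tag{24}$$

Egger conjectured that, at least for the Landweber and Tikhonov filters, his rates persist if $F'(x)=R(x)A+Q(x)$ with suitable bounds on $I-R$ and $Q$ [2, Remark 6]. His bounds imply

$$\|(F'(x)-A)h\|\le C_R\|Ah\|+C_Q\,|||x-x^\dagger|||_{b-a}\,|||h|||_{-b}. \tag{25}$$

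For $-2s\le b\le a$, this is (A4) with the triples $(a,0,0)$ and $(b,a-b,1)$. Condition (8) then holds for $0<u\le a+2s$.

**Theorem 3** *Let Assumption 1 hold with (A4) in the form (25), where $-2s\le b\le a$ and $0<u\le a+2s$. Assume (23) and $\|B_x\|\le1$ for $x\in U$. For every sufficiently large $\tau$ there are $\eta_0,C>0$ such that, if $\eta\le\eta_0$ and $0<\delta\le\omega t_0^{\mu+1}$, the iteration (2) with the rule (24) is well defined, terminates, and satisfies*

$$\|x_{n_*}-x^\dagger\|\le C\,\omega^{\frac a{a+u}}\delta^{\frac u{a+u}} .$$

*Proof.* Here $\mu\le1$ and $m=1$. Let $N\ge1$ now denote the first index with $\omega t_N^{\mu+1}<\delta$. Then $\delta\le q^{\mu+1}\omega t_n^{\mu+1}$ for $n\le N$.

We use Proposition 2 with $x=x_n$, $\xi=g_{k_n}(T)\hat y_n$ and $\gamma_1=1$. By (23),

$$\|T\xi-\hat y_n\|\le c_g\|\Phi_{t_n}\hat y_n\|,\qquad t^2\|E_{t^2}\xi\|\le2c_g\|\Phi_t\hat y_n\|\quad(0<t\le t_n). \tag{26}$$

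We claim that $\mathcal E_{t_n}(x_n)\le M\omega t_n^{\mu+1}$ for $n\le N+1$ and a suitable $M$. For $n=0$ it suffices that $M\ge2t_0^{-\mu-1}$. If the claim holds for some $n\le N$ and $M\eta$ is small, then Lemma 2, Proposition 2 and (26) give

$$\mathcal E_{t_{n+1}}(x_{n+1})\le\mathcal E_{t_n}(x_{n+1})\le C\big(\omega t_n^{\mu+1}+\|\zeta\|\big)\le C_3(1+M^2\eta)\,\omega t_{n+1}^{\mu+1},$$

with $C_3$ independent of $M$ and $\tau$. Choosing $M\ge2C_3$ and then $\eta$ small proves the claim. In particular, $x_n\in U$ and $|||e_n|||_0\le M\omega$ for $n\le N+1$.

By (6), $|||e|||_{b-a}\,|||e|||_{-b}\le|||e|||_0\,\|Ae\|$. Hence (25) gives, for $0\le\lambda\le1$,

$$\|(F'(x^\dagger+\lambda e_n)-A)e_n\|\le M\eta\|Ae_n\|\le\tfrac12\|Ae_n\|.$$

It follows that

$$\tfrac12\|Ae_n\|\le\|F(x_n)-y\|\le\tfrac32\|Ae_n\|,\qquad\|\zeta\|\le\delta+\|Ae_n\|. \tag{27}$$

If $\tau\ge1+2M$, the residuals at $N$ and $N+1$ are at most $\tau\delta$. Thus $n_*\le N+1$.

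Now let $n=n_*-1$ and $t=t_N\le t_n$, so that $\omega t^{\mu+1}$ is comparable to $\delta$. By (24) and (27), the quantities $\|Ae_n\|$, $\|Ae_{n+1}\|$ and $\|\zeta\|$ are at most $C\delta$. By (6),

$$|||e_n|||_{b-a}\le C\omega\,t^{(\mu+1)(a-b)/a}\le C\omega\,t^{\frac{a-b}{a+s}} .$$

Therefore $\kappa_t(x_n)\le C\eta$, and for small $\eta$ Proposition 2 also applies at the level $t$. Lemma 2(a) gives $\|A_ne_{n+1}\|\le C\delta+C\eta\,\mathcal E_t(x_{n+1})$. With (11), (12) and (26) we arrive at

$$\mathcal E_t(x_{n+1})\le C\delta+C\eta\,\mathcal E_t(x_{n+1}).$$

The left side is finite, so it is at most $2C\delta$ for small $\eta$. The assertion follows from (7). □

**Remark 3** The restriction $b\ge-2s$ is needed. Let $0\le b<-2s$ and $\mathcal X=\mathcal Y$, and let $L\ge I$ be unbounded with a unit eigenvector $L\phi=\phi$. Choose $\psi\perp\phi$ of small norm in $\mathcal X_{\max\{b,-s\}}$ with $\psi\notin\mathcal X_{-2s}$. Set

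$$F(x)=\tfrac12L^{-a}x+\langle x,\phi\rangle\langle x,\psi\rangle\phi,\qquad x^\dagger=0,\qquad x_0=\epsilon\phi,\quad\epsilon>0.$$

Then $F'(x)=R(x)A+Q(x)$ with $R(x)v=v+2\langle x,\psi\rangle\langle v,\phi\rangle\phi$ and $Q(x)h=\langle x,\phi\rangle\langle h,\psi\rangle\phi$. So (25) holds with small constants, and the source representation holds for every $u$.

For exact data, $\hat y_0=-\epsilon\phi/2$. The Landweber and Tikhonov filters are positive, so $\xi=g_{k_0}(T)\hat y_0$ has $\langle\xi,\phi\rangle\ne0$. Hence

$$A_0^*\xi=\tfrac12L^{-a}\xi+\epsilon\langle\xi,\phi\rangle\psi\notin\mathcal X_{-2s},$$

and the first Newton iterate does not belong to $\mathcal X$.

## 5 An example

We verify Assumption 1 for the identification of a reaction coefficient [2, Example 7], with the strongest preconditioner $s=-a/2$.

Let $\Omega\subset\mathbb R^d$, $d\le3$, be bounded and smooth, and let $f\in L_2(\Omega)$ and $g\in H^{3/2}(\partial\Omega)$. With $\mathcal X=\mathcal Y=L_2(\Omega)$, let $F(x)=\varphi_x$ solve

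$$-\Delta\varphi_x+x\varphi_x=f\quad\text{in }\Omega,\qquad\varphi_x=g\quad\text{on }\partial\Omega .$$

Suppose that $x^\dagger\ge0$ and that $\varphi=\varphi_{x^\dagger}$ is bounded below by a positive constant. Let $L$ be the square root of the Dirichlet Laplacian. It has dimension $d$ by Weyl's law.

**The nonlinearity condition.** We have $F'(x)^*v=-\varphi_x(-\Delta+x)^{-1}v$. As in [2, Example 7], $A^*$ is an isomorphism from $L_2$ onto $\mathcal X_2=H^2\cap H_0^1$, and near $x^\dagger$

$$\|(F'(x)-A)^*v\|_2\le C\|x-x^\dagger\|\,\|v\| .$$

After scaling, (A1)–(A4) therefore hold with $a=2$, $s=-1$, the triple $(2,0,1)$ and $K_2=0$.

**The source condition.** Let $0<u<1/2$ and $x^\dagger,x_0,f\in H^u(\Omega)$. Here $\mu=1+u$, so (A5) asks for a representation

$$x^\dagger-x_0=L^2A^*v,\qquad v\in\mathcal R((BB^*)^{u/2}).$$

Multiplication by $\varphi$ is an isomorphism of $H_0^1$ and of $H^{-1}$. Hence $\mathcal R(B)=(-\Delta+x^\dagger)^{-1}H^{-1}=H_0^1$. The Heinz inequality then gives $\mathcal R((BB^*)^{u/2})=\mathcal X_u=H^u$, with equivalent norms.

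Put $\psi=\varphi^{-1}L^{-2}(x^\dagger-x_0)\in H^2\cap H_0^1$. The required element is $v=\Delta\psi-x^\dagger\psi$, and the product rule gives

$$\varphi\,\Delta\psi=x_0-x^\dagger-2\nabla\varphi\cdot\nabla\psi-\psi\,(x^\dagger\varphi-f).$$

For $d\le3$ and $0<u<1/2$, multiplication is continuous from $H^2\times H^u$ and from $H^1\times H^1$ into $H^u$. Thus $v\in H^u$, and (A5) holds with $\omega=C\|x^\dagger-x_0\|_{H^u}$.

**The resulting bounds.** If $\|x^\dagger-x_0\|_{H^u}$ is small, Theorem 1 gives

$$\|x_N-x^\dagger\|=O\big(\delta^{\frac u{2+u}}\big),\qquad k_*=O\big(\delta^{-\frac d{(d+1)(2+u)}}\big).$$

For $d=2$ and $u$ near $1/2$, as for piecewise constant coefficients with regular interfaces, the error exponent is near $1/5$ and the work exponent is near $4/15$. In the range $u\le a+2s$ of [2, Theorem 2], the work exponent $(a+s)/(a+u)$ is at least $1/2$ for every choice of $s$.

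## References

[1] H. Egger. Preconditioning CGNE iteration for inverse problems. *Numer. Linear Algebra Appl.*, 14:183–196, 2007.

[2] H. Egger. Fast fully iterative Newton-type methods for inverse problems. *J. Inverse Ill-Posed Probl.*, 15, 2007.

[3] H. Egger and A. Neubauer. Preconditioning Landweber iteration in Hilbert scales. *Numer. Math.*, 101:643–662, 2005.

[4] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems.* Kluwer, Dordrecht, 1996.

[5] M. Hanke. Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems. *Numer. Funct. Anal. Optim.*, 18:971–993, 1997.

[6] Q. Jin. On the order optimality of the regularization via inexact Newton iterations. *Numer. Math.*, 121:237–260, 2012.

[7] Q. Jin. Further convergence results on the general iteratively regularized Gauss-Newton methods under the discrepancy principle. *Math. Comp.*, 82:1647–1665, 2013.

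[8] Q. Jin and U. Tautenhahn. On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems. *Numer. Math.*, 111:509–558, 2009.

[9] Q. Jin and U. Tautenhahn. Inexact Newton regularization methods in Hilbert scales. *Numer. Math.*, 117:555–579, 2011.

[10] B. Kaltenbacher. A posteriori parameter choice strategies for some Newton type methods for the regularization of nonlinear ill-posed problems. *Numer. Math.*, 79:501–528, 1998.

[11] S. Langer. Complexity analysis of the iteratively regularized Gauss-Newton method with inner CG-iteration. *J. Inverse Ill-Posed Probl.*, 17, 2009.

[12] S. Langer and T. Hohage. Convergence analysis of an inexact iteratively regularized Gauss-Newton method under general source conditions. *J. Inverse Ill-Posed Probl.*, 15, 2007.

[13] A. S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.*, 26(2):7–16, 1986.

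[14] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

[15] A. Neubauer. On Landweber iteration for nonlinear ill-posed problems in Hilbert scales. *Numer. Math.*, 85:309–328, 2000.

[16] A. Rieder. Inexact Newton regularization using conjugate gradients as inner iteration. *SIAM J. Numer. Anal.*, 43:604–622, 2005.
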